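\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\bP}{\bar{P}}
\newcommand{\e}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\mathd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Limits of the $L_\infty$ nonlocal gradient model\\ on random point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For interpolation from very few labels, Shi, Wang and Osher proposed minimizing the largest nonlocal gradient, a model they related to the infinity Laplacian. With Gaussian weights the minimizer is unique. We show that on random point clouds it does not converge to the infinity harmonic extension in general. Instead, its limits cross every gap between label values at the steepest slope found anywhere in the data. On an interval we find the limit explicitly. We also determine how the model has to be relaxed. For weights $\exp(-(|x-y|/\delta)^\gamma)$ with $\gamma\le1$, the $\ell^p$ version with $p\gg\ln n$ recovers the infinity harmonic extension for all labels if and only if $p\delta^\gamma\to0$. For Gaussian weights, $p\delta\to0$ is sufficient and $p\delta^2\to0$ is necessary.
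\end{abstract}

\section{Introduction}

This paper studies an interpolation model for point clouds with very few labels. Let $P$ be a set of $n$ unlabeled points in $\mathbb{R}^d$, let $S$ be a set of points carrying labels $b:S\to\mathbb{R}$, and put $\bP=P\cup S$. Many methods extend $b$ to $\bP$ by minimizing an energy
\begin{equation}
\label{eq:weighted}
\sum_{x\in\bP}a_x\sum_{y\in\bP}w(x,y)(f(x)-f(y))^2,\qquad f=b\ \text{ on }S,
\end{equation}
where $w$ is usually Gaussian. The choice $a_x\equiv1$ gives the graph Laplacian. Raising $a_x$ to $|\bP|/|S|$ on $S$ gives the weighted nonlocal Laplacian (WNLL) \cite{SOZ}. Shi, Wang and Osher \cite{SWO} estimated the error of WNLL when the labels fill a region densely enough. When $S$ is fixed and $n\to\infty$, WNLL degenerates \cite{CS}. For such low labeling rates, the last section of \cite{SWO} proposes the model
\begin{equation}
\label{eq:max}
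\min_f\ \max_{x\in\bP}\Big(\sum_{y\in\bP}w(x,y)(f(x)-f(y))^2\Big)^{1/2},\qquad f=b\ \text{ on }S,
\end{equation}
and points to its relation with the infinity Laplacian.

The closest earlier work is by Gan, Liu, Li and Shi \cite{GLLS}, who proved $\Gamma$-convergence of a model of this form to the minimization of $\|\nabla f\|_{L_\infty}$. Roith and Bungert \cite{RB} proved the analogous result for the maximum over edges. The limit problem has many solutions, and $\Gamma$-convergence does not distinguish between them. For the graph infinity Laplace equation \cite{KRSS}, the limit is known to be the infinity harmonic extension \cite{Calder,BCR}. Those proofs use comparison principles, which are not available for \eqref{eq:max}.

Gaussian weights never vanish, so the squared objective in \eqref{eq:max} is strictly convex. Hence the model has exactly one solution, and selects a Lipschitz extension without any tie-breaking rule. We ask which extension it selects. To our knowledge, this question has not been considered before.

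\subsection{Main Result}

We treat \eqref{eq:max} together with its $\ell^p$ relaxations \cite{ZS}. Fix $\gamma>0$ and let
$$
w(x,y)=\exp\big(-(|x-y|/\delta)^\gamma\big),
$$
so that $\gamma=2$ is the Gaussian. The points lie on a $k$-dimensional set $\M$ of volume $|\M|$. Define
$$
[f,g]_x=\frac1Z\sum_{y\in\bP}w(x,y)(f(y)-f(x))(g(y)-g(x)),\qquad |f|_x=[f,f]_x^{1/2},
$$
where $Z=\sigma n\delta^{k+2}/|\M|$ and $\sigma=\int_{\mathbb{R}^k}\zeta_1^2e^{-|\zeta|^\gamma}\mathd\zeta$. For $2\le p\le\infty$, let $u_n$ be the solution of
\begin{equation}
\label{eq:model}
\min_f\ \big\|(|f|_x)_{x\in\bP}\big\|_{\ell^p},\qquad f=b\ \text{ on }S.
\end{equation}
The case $p=\infty$ is \eqref{eq:max}.

\begin{assumption}
\label{ass}
\rm
\begin{itemize}
\item[]
\item Domain: $\M$ is either a closed connected $k$-dimensional $C^\infty$ submanifold of $\mathbb{R}^d$, or a compact convex subset of $\mathbb{R}^k$ with nonempty interior.
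\item Data: $S\subset\M$ is finite and fixed, and $b$ is not constant. $P$ consists of the first $n$ terms of an i.i.d.\ uniform sequence in $\M$.
\item Parameters: $\delta=\delta_n$ and $p=p_n\in[2,\infty]$ satisfy
$$
n\delta^k/\ln n\to\infty,\qquad \delta^\gamma\ln n\to0,\qquad p/\ln n\to\infty .
$$
\end{itemize}
\end{assumption}

Assumption \ref{ass} is in force throughout, and all results hold with probability one. Open sets and boundaries are relative to $\M$. Lipschitz constants refer to the geodesic distance $\dist$. The letters $C,c$ denote positive constants independent of $n$. Put
$$
L=\max_{s\ne s'\in S}\frac{|b(s)-b(s')|}{\dist(s,s')},\qquad D=\max_{s,s'\in S}|s-s'| .
$$
A pair of labels attaining $L$ is a \emph{steepest pair}. A continuous function $u$ on $\M$ is a \emph{limit} if $\|u_n-u\|:=\max_{\bP}|u_n-u|\to0$ along a subsequence. By Lemma \ref{lem:basic} below, every subsequence has a limit, and every limit is an $L$-Lipschitz extension of $b$.

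The infinity harmonic (absolutely minimizing) extension of $b$ is denoted by $u_\infty$. By \cite[Theorem 1.4 and Lemma 1.6]{PSSW}, the latter due to \cite{CDP}, it is the unique Lipschitz extension of $b$ such that both $f=u_\infty$ and $f=-u_\infty$ satisfy
\begin{equation}
\label{eq:cones}
f\le A+\ell\dist(\cdot,z)\ \text{ on }\partial W\quad\Longrightarrow\quad f\le A+\ell\dist(\cdot,z)\ \text{ in }W
\end{equation}
for all open $W\subset\M\setminus S$, $z\in\M\setminus W$, $A\in\mathbb{R}$ and $\ell\ge0$.

We need one geometric quantity,
$$
\rho=\inf\{|x-y|:\ x\ne y\in\M,\ y\text{ is a local minimizer of }|x-\cdot|\text{ on }\M\}.
$$
For convex sets, round spheres and products of circles, $\rho=\infty$. On every closed submanifold $\rho>0$, because at such a minimizer $x-y$ is normal to $\M$, whereas its normal component is $O(|x-y|^2)$.

\begin{theorem}
\label{thm:main}
Suppose that $p\delta^\gamma\to\kappa\in(0,\infty]$ and $D<\rho$, and put $L_*=L\exp(-D^\gamma/\kappa)$. For every limit $u$ and any two consecutive values $\alpha<\beta$ of $b$,
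$$
\frac{\beta-\alpha}{L}\le\dist(\{u\le\alpha\},\{u\ge\beta\})\le\frac{\beta-\alpha}{L_*}.
$$
In particular, for the model \eqref{eq:max}, $u$ rises from $\alpha$ to $\beta$ along some geodesic with constant slope $L$.
\end{theorem}

Thus one steep pair of labels dictates the slope in every gap, however far from that pair the gap is crossed. The function $u_\infty$ behaves differently. Let
$$
L_{\alpha\beta}=\max\Big\{\frac{b(s')-b(s)}{\dist(s,s')}:\ b(s)\le\alpha,\ b(s')\ge\beta\Big\}.
$$

\begin{corollary}
\label{cor:error}
In the setting of Theorem \ref{thm:main},
$$
\liminf_{n\to\infty}\|u_n-u_\infty\|\ge\frac{\beta-\alpha}{2}\Big(1-\frac{L_{\alpha\beta}}{L_*}\Big).
$$
Consequently, for every $\M$, $\kappa>0$ and $\eta>0$, there are three labels with values in $[0,1]$ for which this lower limit exceeds $1/2-\eta$.
\end{corollary}

If $b$ takes only two values, Theorem \ref{thm:main} is already satisfied by a steepest pair. The next result covers that case. It shows that the model forms spikes.

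\begin{theorem}
\label{thm:spike}
Let $\M$ be convex, $\gamma=2$ and $p\delta^2\to\infty$. Suppose that a limit $u$ attains its maximum at only finitely many points. Then each of them is a label, and is the endpoint of a segment on which $u$ has slope $L$. The same holds for the minimum.
\end{theorem}

\begin{corollary}
\label{cor:binary}
In the setting of Theorem \ref{thm:spike}, let $k\ge2$. If $u_\infty$ is a limit, then every label at which $b$ is maximal or minimal belongs to a steepest pair. In particular, if $b$ takes two values, $|S|\ge3$ and the steepest pair is unique, then no subsequence of $u_n$ converges to $u_\infty$.
\end{corollary}

In one dimension we can identify the limit.

\begin{theorem}
\label{thm:line}
Let $\M=[0,1]$, $\gamma=2$ and $p\delta^2\to\infty$. Let $S=\{s_1<\dots<s_m\}$, $b_j=b(s_j)$ and $\Delta_j=b_{j+1}-b_j$. Suppose that $(s_i,s_{i+1})$ is the only steepest pair. Then $\|u_n-u\|\to0$, where $u$ is constant on $[0,s_1]$ and on $[s_m,1]$, and for $x\in[s_j,s_{j+1}]$,
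$$
u(x)=\begin{cases}
b_j+\operatorname{sgn}(\Delta_j)\min\{|\Delta_j|,\ L(x-s_j)\},& j\le i,\\
b_{j+1}-\operatorname{sgn}(\Delta_j)\min\{|\Delta_j|,\ L(s_{j+1}-x)\},& j\ge i.
\end{cases}
$$
\end{theorem}

In words, as one moves away from the steepest pair, $u$ stays constant for as long as it can, and then moves to the next label at full slope. For example, take labels $0,\e,1$ at the points $0,\e^2,1$, with $\e$ small. The function $u_\infty$ is within $\e$ of $x$. The limit of \eqref{eq:max} is at most $\e$ outside $[1-\e,1]$.

The infinity harmonic extension is recovered if $p$ grows more slowly.

\begin{theorem}
\label{thm:conv}
If $p\delta^{\min\{1,\gamma\}}\to0$, then $\|u_n-u_\infty\|\to0$.
\end{theorem}

Applying Corollary \ref{cor:error} along a subsequence gives the converse statements in the following corollary.

\begin{corollary}
For $0<\gamma\le1$, $u_n$ converges to $u_\infty$ for all label sets $(S,b)$ if and only if $p\delta^\gamma\to0$. For Gaussian weights, $p\delta\to0$ is sufficient for this, and $p\delta^2\to0$ is necessary.
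\end{corollary}

The proofs start from the fact that $u_n$ minimizes an energy \eqref{eq:weighted} whose weights $a_x$ depend on $u_n$. This is a discrete form of the transport density equation $\operatorname{div}(a\nabla u)=0$ of \cite{EG}. The tails of $w$ force a small positive flux through every level set. For large $p$, however, only vertices of nearly maximal gradient can carry that flux.

Section \ref{sec:flux} develops this idea. Theorem \ref{thm:main} is proved in Section \ref{sec:slope}, Theorems \ref{thm:spike} and \ref{thm:line} in Section \ref{sec:spike}, and Theorem \ref{thm:conv} in Section \ref{sec:conv}. Section \ref{sec:sampling} contains the sampling estimates, and Section \ref{sec:concl} describes what remains open.

\section{Flux Estimates}
\label{sec:flux}

Apart from the almost sure fact that $P\cap S=\emptyset$, randomness enters only through the following theorem. Its proof is postponed to Section \ref{sec:sampling}.

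\begin{theorem}
\label{thm:sampling}
With probability one, the following statements hold for large $n$.
\begin{itemize}
\item[\rm(a)] $P$ is $o(\delta)$-dense in $\M$, and $\sum_{y\in\bP}w(x,y)^{1/2}\le Cn\delta^k$ for all $x\in\M$.
\item[\rm(b)] For smooth $v$, $\max_x|v|_x\le\|\nabla v\|_{L_\infty}+o(1)$.
\item[\rm(c)] If $\max_x|f_n|_x\le C$, then $|f_n(x)-f_n(y)|\le C'(|x-y|+\delta)$ on $\bP$.
\item[\rm(d)] Suppose in addition that $\|f_n-f\|\to0$ along a subsequence, with $f$ continuous. If $U$ is open and $\limsup_n\max_{x\in U\cap\bP}|f_n|_x\le\ell$ along that subsequence, then $f$ is locally $\ell$-Lipschitz in $U$.
\end{itemize}
\end{theorem}

We also use a standard smoothing fact. An $\ell$-Lipschitz function on $\M$ is a uniform limit of smooth functions $v$ with $\|\nabla v\|_{L_\infty}\le\ell+o(1)$. See \cite{GW} for manifolds; on convex sets, extend and mollify. By adding small multiples of fixed bump functions, we can preserve the values at finitely many points.

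\begin{lemma}
\label{lem:basic}
Problem \eqref{eq:model} has a unique solution, $\min b\le u_n\le\max b$, and $L_n:=\max_x|u_n|_x\to L$. Every subsequence has a limit, and every limit is an $L$-Lipschitz extension of $b$. Moreover, there are weights $a_x\ge0$ with $\max_xa_x=1$ such that
\begin{equation}
\label{eq:EL}
\sum_{x\in\bP}a_x[u_n,\varphi]_x=0\qquad\text{whenever }\varphi=0\text{ on }S.
\end{equation}
If $p<\infty$, then $a_x=(|u_n|_x/L_n)^{p-2}$. If $p=\infty$, then $a_x=0$ unless $|u_n|_x=L_n$.
\end{lemma}

\begin{proof}
Since $w>0$, each $|f|_x^2$ is positive definite on the functions vanishing on $S$. Hence $\sum_x|f|_x^p$ and $\max_x|f|_x^2$ are strictly convex and coercive on the constraint set. This gives existence and uniqueness, and truncation gives the bounds on $u_n$. Equation \eqref{eq:EL} is the optimality condition. For $p=\infty$ it expresses that zero is a convex combination of the gradients of those $|\cdot|_x^2$ which attain the maximum.

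Let $N=|\bP|$. For any smooth extension $v$ of $b$ we have $L_n\le N^{1/p}\max_x|v|_x$, and $N^{1/p}\to1$. Thus $\limsup L_n\le L$ by Theorem \ref{thm:sampling}(b). By (c), $u_n$ is within $O(\delta)$ of a function on $\M$ with bounded Lipschitz constant, so the Arzel\`a--Ascoli theorem provides limits. If $L_n\to L'$ and $u_n\to u$ along a subsequence, then $u$ is an $L'$-Lipschitz extension of $b$ by (d). Hence $L'=L$.
\end{proof}

Write
$$
q(x,y)=a_xw(x,y)/Z,\qquad E(j)=\exp(-j/\delta^\gamma).
$$
Since $\delta^\gamma\ln n\to0$, both $N$ and $Z$ are of the form $E(o(1))$. For $\Omega\subset\bP$ and $h:\bP\to\mathbb{R}$, define
$$
F(\Omega,h)=\sum_{x,y\in\bP}q(x,y)\,(u_n(y)-u_n(x))\,(1_\Omega(y)-1_\Omega(x))\,h(y).
$$
If $h=0$ on $S\cap\Omega$, we may take $\varphi=1_\Omega h$ in \eqref{eq:EL}. Since
$$
\varphi(y)-\varphi(x)=1_\Omega(x)(h(y)-h(x))+(1_\Omega(y)-1_\Omega(x))h(y),
$$
we obtain the exact identity
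\begin{equation}
\label{eq:identity}
F(\Omega,h)+\sum_{x\in\Omega}a_x[u_n,h]_x=0 .
\end{equation}

\begin{lemma}
\label{lem:upper}
Suppose that $p\delta^\gamma\to\kappa\in(0,\infty]$. Let $v$ be smooth with $\|\nabla v\|_{L_\infty}<\ell<L$, and let $\Omega_n\subset\bP$ be such that $v=b$ on $S\cap\Omega_n$. Then for every $j<\kappa\ln(L/\ell)$ and all large $n$,
$$
F(\Omega_n,u_n-v)\le E(j).
$$
\end{lemma}

\begin{proof}
For large $n$, the Cauchy--Schwarz inequality gives $[u_n,u_n-v]_x\ge|u_n|_x(|u_n|_x-\ell)$. This is nonnegative if $|u_n|_x\ge\ell$. Otherwise it is at least $-\ell^2$, and $a_x\le(\ell/L_n)^{p-2}$, where the power is zero for $p=\infty$. By \eqref{eq:identity}, $F(\Omega_n,u_n-v)\le N\ell^2(\ell/L_n)^{p-2}$.
\end{proof}

Next we bound fluxes from below. A pair $(x,y)$ \emph{crosses} the level $t$ if exactly one of $u_n(x),u_n(y)$ exceeds $t$. For $B\subset\M$, put
$$
J(t,B;h)=\sum_{\substack{x,y\in\bP\cap B\\(x,y)\text{ crosses }t}}q(x,y)\,|u_n(y)-u_n(x)|\,h(y),\qquad J(t,B)=J(t,B;1).
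$$
Note that $F(\{u_n>t\},h)=J(t,\M;h)$. The next lemma shows that almost all of this flux arrives near the level set $\{u=t\}$.

\begin{lemma}
\label{lem:lower}
Let $u_n\to u$. Let $B=\M$ or, if $\M$ is convex, let $B$ be a closed ball of $\M$. Suppose that $J(t,B)\ge E(j)$ for large $n$, where $j<\rho^\gamma$. If $v$ is continuous and $v<t$ on $B\cap\{u=t\}$, then for large $n$,
$$
J(t,B;u_n-v)\ge c\,J(t,B).
$$
If $v>t$ on that set, then $J(t,B;u_n-v)\le-c\,J(t,B)$.
\end{lemma}

\begin{proof}
We treat the first case; the second is symmetric. There is $\e>0$ such that $u_n-v\ge c$ on $\bP\cap B\cap\{|u-t|\le\e\}$ for large $n$. Call a crossing pair $(x,y)$ \emph{bad} if $|u(y)-t|>\e$. Since $u_n-v$ is bounded, it suffices to show that the bad pairs contribute $o(J(t,B))$ to $J(t,B)$.

For large $n$, a bad pair has $|u(x)-u(y)|\ge\e/2$, and hence $|x-y|\ge r$ for some fixed $r>0$. Choose $R>0$ with $j<R^\gamma<\rho^\gamma$. Since $a_x\le1$, the pairs with $|x-y|>R$ contribute at most $E(R^\gamma-o(1))=o(J(t,B))$.

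Choose $\eta>0$ such that $|y-y'|<\eta$ implies $|u(y)-u(y')|\le\e/4$. If $x,y\in B$ and $r\le|x-y|\le R$, then $y$ is not a local minimizer of $|x-\cdot|$ on $B$. Thus
$$
|x-y|^\gamma-\inf\{|x-y'|^\gamma:\ y'\in B,\ |y'-y|<\eta/2\}
$$
is positive. It is lower semicontinuous in $(x,y)$, so it is at least some $2c_1>0$ on this compact set of pairs. The set $P\cap B$ becomes dense in $B$. Hence, for large $n$, each remaining bad pair admits $y'\in P\cap B$ with
$$
|y'-y|<\eta,\qquad|x-y'|^\gamma\le|x-y|^\gamma-c_1.
$$
The pair $(x,y')$ also crosses $t$, and $|u_n(y')-u_n(x)|\ge\e/2$. Therefore
$$
q(x,y)\le E(c_1)\,q(x,y')\le 2\e^{-1}E(c_1)\,J(t,B).
$$
Summing over at most $N^2$ pairs finishes the proof.
\end{proof}

\section{Maximal Slope (Theorem \ref{thm:main})}
\label{sec:slope}

The first inequality in Theorem \ref{thm:main} holds because $u$ is $L$-Lipschitz. For the second, we begin by showing that
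\begin{equation}
\label{eq:flux-positive}
J(t,\M)\ge E(D^\gamma+o(1))\qquad\text{for each }t\in(\alpha,\beta).
\end{equation}
Some vertex has $a_x=1$ and $|u_n|_x=L_n$. Taking $\varphi=u_n1_P$ in \eqref{eq:EL}, we get
$$
L_n^2\le\sum_xa_x[u_n,u_n]_x=\sum_xa_x[u_n,u_n1_S]_x\le\frac CZ\sum_{s\in S}\sum_{y\in\bP}(a_s+a_y)w(s,y).
$$
So $\max\{a_s,a_y\}\,w(s,y)\ge E(o(1))$ for some $s$ and $y$. Both factors are at most one. Hence there is $x_n\in\{s,y\}$ with $a_{x_n}\ge E(o(1))$ and $|x_n-s|=o(1)$.

There are labels on both sides of $t$, so $(x_n,s')$ crosses $t$ for some $s'\in S$. This pair satisfies $|x_n-s'|\le D+o(1)$ and $|u_n(x_n)-b(s')|\ge\min\{t-\alpha,\beta-t\}$. Its contribution alone gives \eqref{eq:flux-positive}.

Now suppose that the second inequality fails for a limit $u$, and pass to a subsequence with $u_n\to u$. By compactness, there are $\alpha<t<t'<\beta$ with
$$
\Delta:=\dist(\{u\le t\},\{u\ge t'\})>(\beta-\alpha)/L_*.
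$$
The function
$$
\alpha+(\beta-\alpha)\min\big\{1,\ \dist(\cdot,\{u\le t\})/\Delta\big\}
$$
equals $\alpha$ on $\{u=t\}$, equals $\beta$ on $\{u=t'\}$, and has Lipschitz constant less than $L_*$. Smoothing it, we obtain $v$ and $\ell$ with
$$
\|\nabla v\|_{L_\infty}<\ell<L_*,\qquad v<t\ \text{ on }\{u=t\},\qquad v>t'\ \text{ on }\{u=t'\}.
$$
The set $\Omega_n=\{t<u_n\le t'\}$ contains no label. Since $D<\rho$, Lemma \ref{lem:lower} applies at both levels, and
$$
F(\Omega_n,u_n-v)=J(t,\M;u_n-v)-J(t',\M;u_n-v)\ge E(D^\gamma+o(1)).
$$
On the other hand, $\ell<L_*$ implies $\kappa\ln(L/\ell)>D^\gamma$. This contradicts Lemma \ref{lem:upper} and proves the second inequality.

When $\kappa=\infty$ the two bounds agree. An $L$-Lipschitz function then has slope $L$ along a shortest geodesic between the two sets. Theorem \ref{thm:main} is proved.

\begin{proof}[Proof of Corollary \ref{cor:error}]
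For $x\notin S$, put
$$
L^\pm(x)=\max\Big\{0,\ \max_{s\in S}\frac{\pm(b(s)-u_\infty(x))}{\dist(s,x)}\Big\}.
$$
Applying \eqref{eq:cones} in $W=\M\setminus(S\cup\{x\})$ gives
\begin{equation}
\label{eq:slopes}
-L^-(x)\dist(x,y)\le u_\infty(y)-u_\infty(x)\le L^+(x)\dist(x,y),\qquad y\in\M.
\end{equation}
Suppose that $\alpha<u_\infty(x)<\beta$ and that $u_\infty$ has derivative $\ell\ne0$ at $x$ along a unit speed geodesic. Then $L^\pm(x)\ge|\ell|$. So there are labels $s^\pm$ with $b(s^-)\le\alpha$, $b(s^+)\ge\beta$ and
$$
b(s^+)-b(s^-)\ge|\ell|\big(\dist(s^-,x)+\dist(x,s^+)\big)\ge|\ell|\dist(s^-,s^+).
$$
Thus $|\ell|\le L_{\alpha\beta}$. It follows that the truncation of $u_\infty$ to $[\alpha,\beta]$ is $L_{\alpha\beta}$-Lipschitz. Evaluating this truncation at nearest points of $\{u\le\alpha\}$ and $\{u\ge\beta\}$, we find for every limit $u$ that
$$
\beta-\alpha-2\max_\M|u-u_\infty|\le L_{\alpha\beta}(\beta-\alpha)/L_* .
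$$
This proves the first claim.

For the second, fix $s_0\ne s_2$ with $|s_0-s_2|<\rho$, choose $s_1$ with $\dist(s_0,s_1)=\e^2$, and give $s_0,s_1,s_2$ the values $0,\e,1$. Take $(\alpha,\beta)=(\e,1)$. As $\e\to0$, $L_{\alpha\beta}$ stays bounded and $L_*\ge c/\e$.
\end{proof}

\section{Spikes and Plateaus (Theorems \ref{thm:spike} and \ref{thm:line})}
\label{sec:spike}

In this section $\M$ is convex, $\gamma=2$ and $p\delta^2\to\infty$. We fix a subsequence with $u_n\to u$. To localize the previous argument, we must know which vertices dominate the equation at a given point. We find them by Laplace's method.

Let $\psi_n(x)=-\delta^2\ln a_x$ on $\bP$, and $\psi_n=+\infty$ elsewhere. Along a further subsequence, $\psi_n$ $\Gamma$-converges to a lower semicontinuous $\psi:\M\to[0,\infty]$ \cite[Theorem 8.5]{DM}, and $\min\psi=0$. Put
$$
\Phi(x,y)=\psi(x)+|x-y|^2,\qquad\Psi(y)=\min_{x\in\M}\Phi(x,y),\qquad T(y)=\operatorname*{argmin}_{x\in\M}\Phi(x,y).
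$$
The function $\Psi$ is continuous, the sets $T(y)$ are compact and nonempty, and $T$ has closed graph. The two parts of the definition of $\Gamma$-convergence give:
\begin{itemize}
\item[(U)] If $\mathcal K\subset\M\times\M$ is compact and $j<\min_{\mathcal K}\Phi$, then $\sum_{(x,y)\in\mathcal K}q(x,y)\le E(j)$ for large $n$.
\item[(L)] If $\psi(x)<\infty$, there are $x_n\in\bP$ with $x_n\to x$ and $a_{x_n}\ge E(\psi(x)+o(1))$.
\end{itemize}

\begin{lemma}
\label{lem:T}
\begin{itemize}
\item[]
\item[\rm(a)] For every $y\in\M$, $\min_{T(y)}u\le u(y)\le\max_{T(y)}u$.
\item[\rm(b)] Let $x\in T(z)$ with $x\ne z$. If $(x'-x)\cdot(x-z)<0$ for all other $x'\in T(z)$, then $u(x)=u(z)$. This applies in particular to a point of $T(z)$ farthest from $z$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume that $y\notin T(y)$, that is, $\psi(y)>\Psi(y)$. Take $y_n\in P$ with $y_n\to y$. By \eqref{eq:EL} with $\varphi=1_{\{y_n\}}$, the value $u_n(y_n)$ is the average of the values $u_n(x)$ with weights $q(x,y_n)+q(y_n,x)$.

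By (L), the total weight is at least $E(\Psi(y)+o(1))$. The terms $q(y_n,x)$ sum to at most $a_{y_n}N/Z\le E(\Psi(y)+c)$. By (U), a bound of the same form holds for the terms $q(x,y_n)$ with $x$ outside any fixed neighborhood of $T(y)$. The average therefore concentrates on $T(y)$.

(b) Let $y_\tau=z+\tau(x-z)$ with $0<\tau<1$. For $x'\in T(y_\tau)$, expanding $\Phi(x',y_\tau)\le\Phi(x,y_\tau)$ gives
$$
0\le\Phi(x',z)-\Phi(x,z)\le2\tau\,(x'-x)\cdot(x-z).
$$
As $\tau\to0$, every limit point of such $x'$ lies in $T(z)$, and so must equal $x$. Now apply (a) at $y_\tau$ and use the continuity of $u$. For the last assertion, note that $|x'-z|\le|x-z|$ implies $2(x'-x)\cdot(x-z)\le-|x'-x|^2$.
\end{proof}

Near a point with $T(z)=\{z\}$, distant vertices can be neglected, and the argument of Section \ref{sec:slope} can be run in a small ball.

\begin{lemma}
\label{lem:local}
Suppose that $T(z)=\{z\}$. Let $H=\{z\}$ or, if $\M=[0,1]$ and $0<z<1$, let $H=[z,1]$. Let $B=\{x\in\M:|x-z|\le r\}$, and suppose that $B\setminus\{z\}$ contains no label and
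$$
u<u(z)\ \text{ on }B\setminus H,\qquad u\ge u(z)\ \text{ on }B\cap H.
$$
Then, for all $t<u(z)$ close enough to $u(z)$, there is no function $v$ on $\M$ with Lipschitz constant less than $L$ such that
$$
v=b\ \text{ on }S\cap H,\qquad v<t\ \text{ on }K_t:=B\cap\{u=t\}.
$$
\end{lemma}

\begin{proof}
If $(x-z)\cdot(y-z)\le0$, then $\Phi(x,y)\ge\Phi(x,z)+|y-z|^2$. This exceeds $\psi(z)$ unless $x=y=z$. By lower semicontinuity and compactness, there is $\eta>0$ such that $\Phi>\psi(z)+\eta$ on
$$
\mathcal K=\big\{(x,y):\ (x-z)\cdot(y-z)\le\eta,\ \max\{|x-z|,|y-z|\}\ge r\big\}.
$$
Choose $0<r'<r$ with $r'^2<\eta/2$ and $r'\diam\M\le\eta$. Let $B'$ be the open ball of radius $r'$ about $z$, and fix $y_0\in B'\setminus H$. Let $t\in(u(y_0),u(z))$ be so close to $u(z)$ that $u<t$ on the compact set $B\setminus(H\cup B')$.

Suppose that $v$ exists. We may take it smooth. Define
$$
\Omega_n=(\bP\cap H)\cup\{x\in\bP\cap B:u_n(x)>t\}.
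$$
For large $n$ we have
$$
\Omega_n\cap B=\{u_n>t\}\cap B,\qquad\Omega_n\subset H\cup B',\qquad S\cap\Omega_n=S\cap H.
$$
Consider a pair with exactly one point in $\Omega_n$. Either that point lies in $B'$, or $H=[z,1]$ and $z$ lies between the two points. In both cases the pair belongs to $\mathcal K$ unless it belongs to $B\times B$. By (U),
$$
F(\Omega_n,u_n-v)\ge J(t,B;u_n-v)-C\,E(\psi(z)+\eta).
$$
Take $x_n\to z$ as in (L), and $y_n\in P\cap B$ with $y_n\to y_0$. The pair $(x_n,y_n)$ crosses $t$, and shows that $J(t,B)\ge E(\psi(z)+r'^2+o(1))$. Since $\rho=\infty$, Lemma \ref{lem:lower} gives
$$
F(\Omega_n,u_n-v)\ge E(\psi(z)+\eta/2)
$$
for large $n$. This contradicts Lemma \ref{lem:upper} with $\kappa=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spike}]
Let $A$ be the finite set on which $u$ is maximal. We first show that $T(z)=\{z\}$ for all $z\in A$. If not, choose a counterexample $z\in A$ with the smallest value of $\Psi$. Let $x\ne z$ be a point of $T(z)$ farthest from $z$. By Lemma \ref{lem:T}(b), $x\in A$. Moreover $\Psi(x)\le\psi(x)<\Psi(z)$, so $T(x)=\{x\}$ by the choice of $z$.

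For $x'\ne x$ with $\psi(x')<\infty$, the function $y\mapsto\Phi(x',y)-\Phi(x,y)$ is affine, positive at $x$ and nonnegative at $z$. Hence $T(y)=\{x\}$ on the open segment from $x$ to $z$. By Lemma \ref{lem:T}(a), this segment lies in $A$, which is impossible.

Now apply Lemma \ref{lem:local} at $z\in A$, with $H=\{z\}$ and $r$ small. If $z\notin S$, a constant $v<t$ gives a contradiction. So $z\in S$. If $u(z)-t<L|x-z|$ for all $x$ in the compact set $K_t$, then $v=u(z)-\ell|\cdot-z|$, with $\ell<L$ close to $L$, gives a contradiction. Hence $u(z)-u(x)=L|x-z|$ for some $x\in K_t$, and $u$ has slope $L$ on the segment from $x$ to $z$. For the minimum, replace $b$ by $-b$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:binary}]
Let $f=\max b-u_\infty\ge0$. If the closed ball of radius $r$ about $x$ contains no label, \eqref{eq:cones} gives $f(y)\ge f(x)(1-|x-y|/r)$ in that ball. So the zero set of $f$ is both open and closed in $\M\setminus S$. This set is connected because $k\ge2$, and $u_\infty$ is not constant. Hence $u_\infty$ attains its maximum only on $S$.

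By Theorem \ref{thm:spike}, each label $z$ with $b(z)=\max b$ ends a segment of slope $L$. At an interior point $x\notin S$ of that segment, \eqref{eq:slopes} gives $L^-(x)\ge L$. So for some $s\in S$,
$$
b(z)-b(s)\ge L|z-x|+L|x-s|\ge L|z-s|,
$$
and $(s,z)$ is a steepest pair. The minimum is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Let $u$ be any limit. If $x\in T(y)$ and $x'\in T(y')$, adding the two minimality inequalities gives $(x-x')(y-y')\ge0$. Thus $T_-(y):=\min T(y)$ is nondecreasing. By Lemma \ref{lem:T}(b), $u(T_-(y))=u(y)$ whenever $T_-(y)\le y$.

Suppose that $T_-(z)<z$, and let $y\in[T_-(z),z]$. Then $T_-(y)\le y$. The iterates of $y$ and $z$ under $T_-$ are therefore nonincreasing, and $u$ is constant along each of the two orbits. Since
$$
T_-^{\,j+1}(z)\le T_-^{\,j}(y)\le T_-^{\,j}(z),
$$
the orbits have the same limit. So $u$ is constant on $[T_-(z),z]$. The same argument applies to $\max T(z)$. We conclude that $T(z)=\{z\}$ wherever $u'(z)$ exists and is nonzero.

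Let $z\in(s_{i+1},1)\setminus S$ be such a point. Replacing $b$ by $-b$ if necessary, assume that $u'(z)>0$. Then Lemma \ref{lem:local} applies with $H=[z,1]$ and $r$ small.

Suppose that the Lipschitz constant of $u$ on $\{z\}\cup(S\cap H)$ is less than $L$. Lower the value at $z$ slightly, and extend the resulting data to a function $v$ with Lipschitz constant less than $L$. As $t\uparrow u(z)$, the sets $K_t$ shrink to $z$, so eventually $v<t$ on $K_t$. This contradicts the lemma. Since $H$ contains no steepest pair, there must be a label $s>z$ with $|b(s)-u(z)|=L(s-z)$. Hence $u$ is affine with slope $\pm L$ on $[z,s]$.

It follows that $u'=0$ almost everywhere on $(s_m,1)$. For $j>i$, it also follows that $u$ is constant on an initial part of $[s_j,s_{j+1}]$, and is affine with slope $\pm L$ on the rest. The values at the endpoints determine the stated formula. On $[s_i,s_{i+1}]$ the formula is forced by the Lipschitz bound, and to the left of $s_i$ it follows by reflection. The limit is thus unique, and the whole sequence converges.
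\end{proof}

\section{Convergence for Moderate $p$ (Theorem \ref{thm:conv})}
\label{sec:conv}

Let $u_n\to u$ along a subsequence. It suffices to prove \eqref{eq:cones} for $u$, since the same proof applies to $-u$. In the continuum one would test the equation with the positive part of $u$ minus a cone. Here the edges crossing the boundary of its support contribute terms of unknown sign. We therefore use a cutoff with an exponential tail, in the spirit of Agmon's estimates \cite{Agmon}.

Let $v_0=A+\ell\dist(\cdot,z)$ and $g=u-v_0$, with $g\le0$ on $\partial W$. Suppose that $\max_{\bar W}g=6\e>0$. Put
$$
U=W\cap\{g>5\e\},\qquad\eta=\e/(4\diam\M),
$$
where the diameter is geodesic. Follow a shortest geodesic from a maximum point of $g$ toward $z$ until it leaves $U$. If this arc has length $\tau$, then $u$ drops along it by $\ell\tau+\e\ge(\ell+4\eta)\tau$. By Theorem \ref{thm:sampling}(d), along a further subsequence there are $x_n\in U\cap\bP$ with
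\begin{equation}
\label{eq:steep}
|u_n|_{x_n}\ge\ell+3\eta .
\end{equation}

Choose a smooth $v$ with $|v-v_0|<\e/2$ and $\|\nabla v\|_{L_\infty}<\ell+\eta$, and set $h=u_n-v$. For large $n$, $|h-g|<\e$ on $\bP$. Fix $\Lambda>0$ with $e^{-\e\Lambda}<(\ell+2\eta)/L$, put $\lambda=\Lambda p$, and define
$$
\chi(t)=\int_{-\infty}^t\min\{1,e^{\lambda(s-4\e)}\}\,\mathd s .
$$
Since $W$ contains no label, \eqref{eq:identity} gives
\begin{equation}
\label{eq:test}
\sum_{x\in W\cap\bP}a_x[u_n,\chi(h)]_x=-F(W\cap\bP,\chi(h)).
\end{equation}

First we bound the right side. There is $r>0$ such that $g(y)\le\e$ whenever $|x-y|\le r$ and exactly one of $x,y$ lies in $W$. Indeed, a shortest geodesic between them meets $\partial W$. For such pairs, $h(y)\le2\e$ and $\chi(h(y))\le e^{-2\e\lambda}$. For the other pairs contributing to $F$, we use $w\le E(r^\gamma)$ and $\chi(h)\le C$. Since $\ln n\ll p\ll\delta^{-\gamma}$,
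\begin{equation}
\label{eq:boundary}
|F(W\cap\bP,\chi(h))|\le CN^2Z^{-1}\big(e^{-2\e\lambda}+E(r^\gamma)\big)\le e^{-\e\lambda}
\end{equation}
for large $n$.

Next we estimate the left side of \eqref{eq:test}. Write $\xi=|x-y|/\delta$. By Theorem \ref{thm:sampling}(c),
$$
\lambda|h(y)-h(x)|\le C\lambda(|x-y|+\delta)\le\omega_n(1+\xi^\gamma),\qquad\omega_n=C\lambda\delta^{\min\{1,\gamma\}}\to0.
$$
For $\gamma<1$ we used that $|x-y|\le C|x-y|^\gamma$ on $\M$. Since $\ln\chi'$ is $\lambda$-Lipschitz,
$$
\chi(h(y))-\chi(h(x))=\chi'(h(x))\,(h(y)-h(x))\,(1+\theta),\qquad|\theta|\le e^{\omega_n(1+\xi^\gamma)}-1 .
$$
By Theorem \ref{thm:sampling}(a) and (c), the error from $\theta$ is at most $\chi'(h(x))$ times
$$
\frac{C\delta^2}{Z}\sum_ye^{-\xi^\gamma}(1+\xi)^2\big(e^{\omega_n(1+\xi^\gamma)}-1\big)\le\frac{C\omega_n\delta^2}{Z}\sum_ye^{-\xi^\gamma/2}\le C\omega_n.
$$
Consequently, uniformly in $x$,
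$$
[u_n,\chi(h)]_x\ge\chi'(h(x))\Big(|u_n|_x\big(|u_n|_x-\ell-\eta\big)-C\omega_n\Big).
$$
For large $n$, this is nonnegative when $|u_n|_x\ge\ell+2\eta$, and it is always at least $-C$. At $x_n$ it is at least $\eta^2$, by \eqref{eq:steep} and because $\chi'(h(x_n))=1$. Inserting $a_x=(|u_n|_x/L_n)^{p-2}$ and \eqref{eq:boundary} in \eqref{eq:test}, we obtain
$$
\eta^2\Big(\frac{\ell+3\eta}{L_n}\Big)^{p-2}\le CN\Big(\frac{\ell+2\eta}{L_n}\Big)^{p-2}+e^{-\e\Lambda p}.
$$
Take $p$-th roots and let $n\to\infty$. Since $N^{1/p}\to1$, we get $\ell+3\eta\le\ell+2\eta$, a contradiction. Every limit is therefore $u_\infty$, and Theorem \ref{thm:conv} is proved.

\section{Sampling Estimates (Theorem \ref{thm:sampling})}
\label{sec:sampling}

We use a standard partition argument; compare \cite{CGT}. Choose $r_n=o(\delta)$ with $nr_n^k/\ln n\to\infty$. The Voronoi cells $Q$ of a maximal $r_n$-separated subset of $\M$ have diameter at most $2r_n$ and volume at least $cr_n^k$. By the Chernoff bound and the Borel--Cantelli lemma, almost surely each cell contains $(1+o(1))n|Q|/|\M|$ points of $P$, uniformly in $Q$. Divide each cell into pieces of equal volume, one for each of these points. This gives a partition $\{A_x\}_{x\in P}$ of $\M$ with
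\begin{equation}
\label{eq:partition}
|A_x|=(1+o(1))|\M|/n,\qquad\sup_{y\in A_x}\dist(x,y)\le2r_n .
\end{equation}

Moving $x$ and $y$ by $o(\delta)$ changes $w(x,y)$ by at most $o(1)w(x,y)^{3/4}$. Thus \eqref{eq:partition} allows us to replace the sums below by integrals, with error $o(1)$ after normalization. The points of $S$ contribute only $O(\delta^2/Z)=o(1)$. In the same way, (a) follows from $\int_\M w(x,y)^{1/4}\mathd y\le C\delta^k$. We also see that every geodesic ball of radius $\delta$ contains at least $cn\delta^k$ points of $P$.

Near $x$, write $\M$ as a graph over its tangent space, and let $\zeta$ be the tangential part of $y-x$. Then
\begin{equation}
\label{eq:graph}
|x-y|=|\zeta|(1+O(|\zeta|^2)),\qquad\mathd y=(1+O(|\zeta|^2))\,\mathd\zeta .
\end{equation}
Points outside a fixed neighborhood of $x$ make an exponentially small contribution. Hence, uniformly in $x\in\M$ and in bounded tangent vectors $e$ at $x$,
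\begin{equation}
\label{eq:moment}
\frac1Z\sum_{y\in\bP}w(x,y)\,(e\cdot(y-x))^2\le|e|^2+o(1).
\end{equation}
For convex $\M$, we enlarge the domain of integration to $\mathbb{R}^k$ here. Taylor's formula now gives (b).

For (c), let $x,x'\in\bP$ with $\dist(x,x')\le3\delta$. Average the inequality
$$
|f_n(x)-f_n(x')|\le|f_n(x)-f_n(y)|+|f_n(x')-f_n(y)|
$$
over the points $y\in P$ with $\dist(x,y)\le\delta$. There are at least $cn\delta^k$ of them, and all the weights involved are at least $e^{-4^\gamma}$. The Cauchy--Schwarz inequality gives $|f_n(x)-f_n(x')|\le C\delta(|f_n|_x+|f_n|_{x'})$. Chaining along a geodesic, and using $\dist(x,y)\le C|x-y|$, proves (c).

For (d), let $X$ be a smooth tangent vector field with compact support in $U$. If $\M$ is convex, we require the support to lie in its Euclidean interior. Put
$$
I_n=\frac{|\M|}{nZ}\sum_{x,y\in P}w(x,y)\,(f_n(y)-f_n(x))\,X(x)\cdot(y-x).
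$$
By Cauchy--Schwarz and \eqref{eq:moment}, $\limsup|I_n|\le\ell\int|X|$. Let $\tilde f_n=f_n(x)$ on $A_x$. By (c), each summand is bounded by $Cw(x,y)(|x-y|+\delta)^2$, so we may pass to integrals. Exchanging $x$ and $y$ in the term containing $\tilde f_n(y)$ then gives
$$
I_n=-\int_\M\tilde f_n(x)\left\{\frac1{\sigma\delta^{k+2}}\int_\M w(x,y)\,(X(x)+X(y))\cdot(y-x)\,\mathd y\right\}\mathd x+o(1).
$$
In the coordinates \eqref{eq:graph},
$$
(X(x)+X(y))\cdot(y-x)=2X(x)\cdot\zeta+\zeta\cdot\nabla_\zeta X(x)+O(|\zeta|^3).
$$
The first term is odd in $\zeta$, so the expression in braces tends to $\operatorname{div}X(x)$ uniformly. Hence $|\int f\operatorname{div}X|\le\ell\int|X|$ for all such $X$. Since $f$ is Lipschitz by (c), this means that $|\nabla f|\le\ell$ almost everywhere in $U$, which proves (d).

\section{Discussion and Future Works}
\label{sec:concl}

With Gaussian weights, the model \eqref{eq:max} does not in general approximate the infinity Laplacian. Its limits are continuous, but a single steep pair of labels forces steep transitions across the whole range of the data. Replacing the maximum by an $\ell^p$ norm with $\ln n\ll p\ll1/\delta$ removes this effect.

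These results concern the exact minimizer with untruncated weights. By Theorem \ref{thm:sampling}(b), every $L$-Lipschitz extension of $b$ can be approximated by functions whose objective value tends to $L$. A solver run to a fixed tolerance may therefore return a quite different function. If the weights are truncated, the minimizer need not be unique, and a selection rule has to be specified.

Several questions remain open. For $k\ge2$ we have described properties of the limits of \eqref{eq:max}, but have not identified them. In particular, we do not decide whether $u_\infty$ can be a limit when the maximum and the minimum of $b$ are attained only at a steepest pair, as happens with two labels. For Gaussian weights, the range $\delta^{-1}\lesssim p\ll\delta^{-2}$ is not covered. Finally, we do not know whether Theorem \ref{thm:main} holds without the condition $D<\rho$, when flux may jump between different sheets of the manifold.

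\end{document}
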